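\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Online Embeddings of Virtual Networks\\ Against a Migrating Optimum:\\ Tight Bounds for Planned Migrations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Even, Medina, Schaffrath and Schmid showed that virtual networks (VNets) with known durations can be admitted and embedded online so as to earn half of the optimal benefit, with capacities augmented by a factor $O(\log n)$. Here $n$ bounds the number of nodes, the capacities, the durations and the benefit rates. Their optimum never moves a VNet after embedding it. We show that the guarantee depends on this restriction. If the optimum may move each VNet once, the augmentation needed is $\Theta(\log^2 n/\log\log n)$.

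More generally, for every $r$ we determine, up to a constant factor, the augmentation needed against a freely migrating optimum when the online algorithm may plan $r$ migrations of a VNet at the time it is admitted. For fixed $r$ it is $\Theta(\log n\cdot(\log n/\log\log n)^{1/(r+1)})$, and it returns to $O(\log n)$ exactly when $r\geq(\log n)^{\Omega(1)}$. The lower bounds hold for randomized algorithms with tree routing, in the hose model and in the aggregate ingress model with router loads. The matching algorithm is deterministic. It works in every service model that has a min-cost embedding oracle and whose positive loads are at least one.
\end{abstract}

\section{Introduction}

Network virtualization separates the network that a customer sees from the physical \emph{substrate} that carries it. The customer names terminals, traffic and a lifetime. The provider decides whether to admit this \emph{virtual network} (VNet) and which resources to reserve for it. Since the customer does not see these resources, the provider can in principle \emph{migrate} the VNet to other resources while it is running.

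Even, Medina, Schaffrath and Schmid~\cite{EMSS} gave an online algorithm, GVOP, for admitting and embedding VNets. It earns half of the optimal benefit and exceeds the capacities by a factor that is logarithmic in the size of the substrate and in the longest duration. Both GVOP and its benchmark keep each VNet in one place. The analysis therefore does not say how much benefit is lost compared with a provider who makes full use of migration.

This article asks how far that guarantee can be extended to a migrating optimum. We also ask how many migrations the online algorithm itself needs in order to restore the logarithmic bound.

\subsection{Migration Models}

\paragraph{Free Migration}
The offline optimum knows all requests and may change the embedding of a VNet in every time slot. An admitted VNet must still be served throughout its lifetime.

\paragraph{Planned Migration}
As in~\cite{EMSS}, the decisions of the online algorithm are final. When it admits a VNet, it commits to a reservation for the whole lifetime. This reservation may consist of up to $r+1$ consecutive embeddings, so the customer knows in advance when the VNet will move. The case $r=0$ is the online model of~\cite{EMSS}. We do not consider algorithms that revise a reservation in response to later requests.

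\subsection{Previous Work}

Awerbuch, Azar and Plotkin~\cite{AAP} obtained tight logarithmic bounds for admitting circuits with known durations. GVOP~\cite{EMSS} extends their algorithm to VNets through the primal-dual method of Buchbinder and Naor~\cite{BN}. Even and Medina~\cite{EM12} adapted it to oracles that are approximate in several criteria. For minimizing the load of tasks with known durations at most $T$, Azar et al.~\cite{AKPPW} proved the ratio $O(\log(nT))$, and Armon et al.~\cite{AAER} gave lower bounds in terms of $T$. These upper bounds compare against an optimum that does not migrate.

The migrating optimum is the usual benchmark when durations are unknown. Awerbuch, Azar, Plotkin and Waarts~\cite{AAPW} achieve load ratio $O(\log n)$ against it by rerouting each circuit $O(\log n)$ times in response to later events. A primal-dual analysis appears in~\cite{EM13}, and more recent results on reassignments in~\cite{KLS}. These works serve all requests and revise their decisions.

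The value of migration is also studied in deadline scheduling, where a job need not run throughout its time window; see~\cite{CMS,KK}. In our setting we know of no earlier lower bound above the $\Omega(\log n)$ inherited from~\cite{AAP}, and of no analysis of planned migrations.

\subsection{Our Contribution}

We determine the best augmentation for every $r$, assuming that all numerical parameters are at most $n$. The table lists some values for a constant benefit ratio.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|}
\hline
Planned migrations per VNet & Optimal augmentation\\
\hline
$r=0$ & $\Theta(\log^2 n/\log\log n)$\\
$r=1$ & $\Theta(\log^{3/2} n/\sqrt{\log\log n})$\\
fixed $r$ & $\Theta(\log n\cdot(\log n/\log\log n)^{1/(r+1)})$\\
$r=\Theta(\log\log n)$ & $\Theta(\log n\cdot\log\log n)$\\
$r\geq\log^{\epsilon} n$, for fixed $\epsilon>0$ & $\Theta(\log n)$\\
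\hline
\end{tabular}
\end{center}

The lower bounds need no complexity assumption and hold in two of the service models of~\cite{EMSS}. For $r=0$ they also hold for circuit switching in directed networks. In addition, for $r=0$ we prove a lower bound of $\Omega((\log n/\log\log n)^2)$ on inputs that the migrating optimum serves completely.

Our construction uses two known devices: the random halving of Azar, Naor and Rom~\cite{ANR} and the doubling benefits of~\cite{AAP}. The new ingredient is a way of sharing a resource between requests whose lifetimes have different orders of magnitude. It makes every halving step cost the online algorithm many units of congestion instead of one.

Our algorithm uses the exponential prices of~\cite{AAP,BN,EMSS}, with a scaled exponent as in~\cite{EM12}. What is new is the choice of migration times and the comparison with the migrating optimum. For these we borrow Whitney decompositions and maximal functions from real analysis~\cite{Stein}.

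\subsection{Article Organization}

Section~\ref{sec:problem} defines the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:lower} proves lower bounds for an abstract packing problem, and Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:app} applies both to VNets. Section~\ref{sec:disc} lists what remains open.

\section{Problem Definition}\label{sec:problem}

Logarithms are to base $2$. The substrate is an undirected graph with $N$ \emph{resources}, namely its links and possibly its nodes. Resource $e$ has capacity $c_e\in[1,C]$. Requests arrive one at a time, in nondecreasing order of their start times. Request $j$ specifies:
\begin{enumerate}
\item a lifetime $T_j=[s_j,s_j+\ell_j)$, with integers $s_j\geq0$ and $1\leq\ell_j\leq T$;
\item a benefit rate $b_j\in[1,B]$, so that serving it earns $b_j\ell_j$;
\item a nonempty set $\Delta_j$ of valid embeddings.
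\end{enumerate}
We identify an embedding with its load vector $f$. As in the generic theorem of~\cite{EMSS}, we assume throughout that
\begin{equation}\label{eq:loads}
f_e\in\{0\}\cup[1,c_e]\qquad\text{for all } f\in\Delta_j \text{ and all } e .
\end{equation}
Given nonnegative costs on the resources, a \emph{$\rho$-approximate oracle} returns an embedding in $\Delta_j$ whose cost is at most $\rho$ times the minimum. An input is \emph{$n$-bounded} if the substrate has at most $n$ nodes and $C,B,T\leq n$.

Our lower bounds use the following two service models of~\cite{EMSS}. In both, an embedding is a tree that spans the terminals of the request.

\paragraph{Type A (aggregate ingress with router loads)}
The tree puts the ingress bandwidth of the request on each of its links and the packet rate on each of its nodes. We only use requests in which both equal $1$.

\paragraph{Type H (hose)}
Only links have capacities. Each terminal has an ingress bound and an egress bound, both at least $1$. Suppose a tree link splits the terminals into $X$ and $Y$. Its load is
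\[
\min\{b_{out}(X),b_{in}(Y)\}+\min\{b_{in}(X),b_{out}(Y)\},
\]
where $b_{in}$ and $b_{out}$ denote the sums of the bounds.

\medskip
An \emph{online algorithm with $r$ planned migrations} either rejects an arriving request $j$ or fixes for it a \emph{reservation}. This is a map $T_j\to\Delta_j$ that changes its value at most $r$ times. Neither decision can be revised.

A \emph{migrating solution} chooses a fraction $y_j\in[0,1]$ for each request. For $t\in T_j$ it also chooses a convex combination $F_j(t)$ of valid embeddings, constant on each unit time slot. It must satisfy
\begin{equation}\label{eq:opt}
\sum_{j:\,t\in T_j}y_j\,F_j(t)_e\leq c_e\qquad\text{for all } e \text{ and } t.
\end{equation}
Let $\OPT$ be the largest benefit $\sum_j y_jb_j\ell_j$ of a migrating solution. A solution is \emph{integral} if all $y_j\in\{0,1\}$ and all $F_j(t)\in\Delta_j$.

\section{The Main Result}\label{sec:main}

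\begin{definition}
Let $\alpha\geq1$. An online algorithm is \emph{$(\alpha,\beta)$-competitive} if, on every request sequence, its expected benefit is at least $\OPT/\alpha$ and the load of each resource $e$ never exceeds $\beta c_e$.
\end{definition}

For $D\geq4$ and an integer $r\geq0$, write $p=r+1$ and $\lambda=\log D$, and define
\[
g_r(D)=
\begin{cases}
p\cdot D^{1/p} & \text{if } p\leq\lambda,\\[2pt]
1+\lambda/\log(2p/\lambda) & \text{if } p>\lambda .
\end{cases}
\]
Both expressions are $\Theta(\lambda)$ when $p=\lambda\pm O(1)$ and $D$ is large. It follows that changing $D$ by a constant factor changes $g_r(D)$ by a constant factor, uniformly in $r$. All hidden constants below are independent of $r$.

\begin{theorem}\label{thm:main}
Let $n$ be sufficiently large, let $r\geq0$, and put
\[
\beta^*=g_r\!\left(\frac{\log n}{\log\log n}\right)\cdot\log n .
\]
\begin{enumerate}
\item[(i)] Suppose a randomized online algorithm with $r$ planned migrations is $(\alpha,\beta)$-competitive on all $n$-bounded inputs of type A, or on all of type H. Then $\alpha\beta=\Omega(\beta^*)$. This holds even against integral solutions that move each VNet at most $3(r+1)$ times, and at most once if $r=0$.
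\item[(ii)] Given an exact oracle, a deterministic online algorithm with $r$ planned migrations is $(2,O(\beta^*))$-competitive on all $n$-bounded inputs satisfying~\eqref{eq:loads}. These include types A and H.
\end{enumerate}
\end{theorem}

For $r=0$, most of the loss remains when the optimum has nothing to reject.

\begin{theorem}\label{thm:feasible}
Let $r=0$. For each of the types A and H, we have $\alpha\beta=\Omega((\log n/\log\log n)^2)$ even on $n$-bounded inputs for which an integral solution serves all requests and moves each VNet at most once.
\end{theorem}

The proofs are completed in Section~\ref{sec:app}.

\section{A Framework for Lower Bounds}\label{sec:lower}

In a \emph{choice instance}, each request consists of pairwise disjoint sets of one or two resources, called its \emph{choices}. An embedding picks one resource from each choice and puts load $1$ on it.

In our construction, every choice is between a \emph{private resource} and a \emph{pool}. A pool has room for each choice only during an initial part of the lifetime. A private resource is wanted by many requests that start together. A migrating solution keeps them in the pools at first and then lets them take turns on the private resource. The following objects describe these turns.

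\begin{definition}
A \emph{chain} is a sequence of integers $0=d_0<d_1<\dots<d_z\leq D$. Its \emph{turns} are the $z$ intervals $[d_i-d_{i-1},\,d_i]$, for $1\leq i\leq z$. A \emph{$(\nu,z,\mu)$-system} consists of $\nu$ chains with $z$ turns each, such that every integer lies in at most $\mu$ of the $\nu z$ turns.
\end{definition}

For example, the chains $(0,d)$ with $1\leq d\leq D$ form a $(D,1,1)$-system. This is the only system needed for $r=0$.

\subsection{The Request Sequence}\label{sec:seq}

Fix integers $D,H\geq1$ and $Q\geq2$, and a $(\nu,z,\mu)$-system with $z>r$. Put
\[
R=4H\nu z+1,\qquad S=R^{2D},\qquad I_k=[R^{k-1},R^k)\quad(1\leq k\leq 2D).
\]
A \emph{word} is an element of $\{1,\dots,Q\}^H$. For $0\leq s<S$, $0\leq h<H$, $1\leq k\leq2D$ and every word $a$, we create
\begin{itemize}
\item a private resource $A_{s,a,k}$ of capacity $\mu$, and
\item a pool $P_{h,k}$ of capacity $2\nu z\,Q^{H-h}R^{k-1}$.
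\end{itemize}

At each time $s=0,\dots,S-1$ we draw an independent uniform secret word $a_s$ and run \emph{stages} $h=0,\dots,H-1$. Stage $h$ presents, in a fixed order, one request for each combination of
\begin{itemize}
\item a word $a$ that agrees with $a_s$ in its first $h$ letters,
\item a chain $(d_0,\dots,d_z)$ of the system, and
\item a level $L\in\{D+1,\dots,2D\}$.
\end{itemize}
The request has lifetime $[s,s+R^L)$ and total benefit $Q^h$. With $k_i=L-d_i$, its choices are
\[
\{A_{s,a,k_i},\;P_{h,k_{i-1}}\},\qquad i=1,\dots,z.
\]
They are disjoint because $L=k_0>k_1>\dots>k_z\geq1$. All lifetimes lie in $[0,2S)$. Multiplying every benefit by $S$ puts the benefit rates in $[1,SQ^H]$. We omit this common factor from the calculations.

\subsection{The Online and the Offline Benefit}

\begin{lemma}\label{lem:online}
An online algorithm with $r$ planned migrations that never loads a resource $e$ above $\beta c_e$ has expected benefit
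\[
\E[\ALG]\leq\frac{4\beta\mu\,DSQ^H}{z-r}.
\]
\end{lemma}

\begin{proof}
By fixing its random bits, we may assume that the algorithm is deterministic. Define prices $\pi_e(t)$, which depend on the secret words, as follows.
\begin{itemize}
\item The resource $A_{s,a_s,k}$ has price $Q^H/|I_k|$ during $s+I_k$.
\item The pool $P_{h,k}$ has price $Q^h/|I_k|$ during $[0,2S)$.
\item All other prices are $0$.
\end{itemize}
Since $|I_k|=R^{k-1}(R-1)$, the price of the entire capacity is
\[
\sum_e c_e\int\pi_e
=2DS\mu Q^H+2DH\cdot\frac{4S\nu zQ^H}{R-1}
=2DSQ^H(\mu+1)\leq4\mu DSQ^H .
\]
The price of a reservation is the integral over time of the prices of the resources it uses. Hence the accepted reservations have total price at most $4\beta\mu DSQ^H$.

Consider an accepted request with parameters $s,h,a$, and condition on the input up to its arrival. Its reservation is now fixed, and only the first $h$ letters of $a_s$ have been revealed. Thus $a=a_s$ with probability $Q^{h-H}$. During $s+I_k$, the expected price of $A_{s,a,k}$ is therefore $Q^h/|I_k|$, the same as the price of $P_{h,k}$.

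Choose a uniform time $t_i\in s+I_{k_i}$ for each $i=0,\dots,z$. The expected price of the reservation is at least
\[
Q^h\sum_{i=1}^z\Big(\Pr[\text{choice $i$ is private at } t_i]+\Pr[\text{choice $i$ is in its pool at } t_{i-1}]\Big).
\]
If the embeddings at $t_i$ and $t_{i-1}$ are equal, then one of the two events in the $i$th term occurs. Since $t_z<\dots<t_0$, they are equal for at least $z-r$ indices $i$. So the expected price is at least $(z-r)Q^h$, which is $z-r$ times the benefit. Summing over the requests and taking expectations proves the lemma.
\end{proof}

Call a request of stage $h$ \emph{final} if its word differs from $a_s$ in letter $h+1$.

\begin{lemma}\label{lem:offline}
An integral solution serves all final requests, moves each at most $z$ times, and uses at most half the capacity of each pool. If $z=1$ and $Q=R$, it extends to a solution that also serves all other requests, without moving them.
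\end{lemma}

\begin{proof}
Keep choice $i$ of a final request in its pool $P_{h,k_{i-1}}$ until time $s+R^{k_{i-1}-1}$, when the period $s+I_{k_{i-1}}$ begins. Then move it to $A_{s,a,k_i}$ for the rest of the lifetime.

At any moment, the pool $P_{h,k}$ holds choices from at most $R^{k-1}$ start times, with at most $Q^{H-h}$ words for each. There are $\nu z$ pairs of a chain and an index $i$, and each pair determines $L=k+d_{i-1}$. So the load is at most $\nu zQ^{H-h}R^{k-1}$, which is half the capacity.

Next consider $A_{s,a,k}$. It is unused before time $s+1$ and after time $s+S$, so fix a time in some period $s+I_{k'}$. The word $a$ has final requests in at most one stage of time $s$. A chain and an index $i$ determine $L=k+d_i$. The corresponding choice is present only if $k_{i-1}\leq k'\leq L$, that is, only if
\[
d_i-d_{i-1}\leq k'-k\leq d_i .
\]
At most $\mu$ turns contain $k'-k$, so the load is at most $\mu$.

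Now let $z=1$ and $Q=R$. Keep each remaining request in its pool $P_{h,L}$ throughout its lifetime. Its word agrees with $a_s$ in the first $h+1$ letters, and there are $R^{H-h-1}$ such words. The additional load on $P_{h,L}$ is at most $R^L\cdot R^{H-h-1}\cdot\nu$, which is the other half of the capacity.
\end{proof}

\begin{coro}\label{cor:lower}
An $(\alpha,\beta)$-competitive algorithm with $r$ planned migrations for these sequences satisfies the following bounds.
\begin{enumerate}
\item[(a)] If $Q=2$, then $\alpha\beta\geq H\nu(z-r)/(8\mu)$.
\item[(b)] If $r=0$, $Q=R$, and the $(D,1,1)$-system is used, then $\alpha\beta\geq HD/4$. In this case the offline solution serves all requests.
\end{enumerate}
\end{coro}

\begin{proof}
For $Q=2$, stage $h$ has $2^{H-h-1}\nu D$ final requests. So the offline benefit is $SH2^{H-1}\nu D$ for every outcome of the secret words. In case (b), it is $SHR^HD^2$. Compare these values with Lemma~\ref{lem:online}.
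\end{proof}

\begin{rem}\label{rem:base}
Without the pools, the argument gives the familiar logarithmic bound for every $r$. Take $Q=2$, one secret word, and a unit-capacity resource $A_a$ for each word. In stage $h$, present one request for each word $a$ that agrees with the secret in its first $h$ letters. The request has lifetime $[0,2)$, benefit rate $2^h$, and the single choice $\{A_a\}$. Give the resource of the secret word the price $2^{H+1}$ during $[1,2)$. The expected price of each request then equals its benefit, so $\E[\ALG]\leq\beta2^{H+1}$. The final requests fit together and earn $H2^H$. Hence $\alpha\beta\geq H/2$.
\end{rem}

\subsection{Construction of the Chains}

It remains to make $\nu(z-r)/\mu$ large.

\begin{lemma}\label{lem:chains}
If $D\geq4$ is an integer and $g_r(D)>257$, then there is a $(\nu,z,\mu)$-system with
\[
r<z\leq3(r+1),\qquad \nu z\leq D,\qquad \nu(z-r)/\mu=\Omega(g_r(D)).
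\]
\end{lemma}

\begin{proof}
Recall that $p=r+1$ and $\lambda=\log D$.

\emph{Case 1: $p\leq\lambda/4$.} Put
\[
w=\lfloor\lambda/p\rfloor-2\geq2,\qquad G=2^{w-2},\qquad \sigma=\min\{w,p\},\qquad z=r+\lceil p/w\rceil .
\]
For all integers $G<u\leq2G$ and $0\leq v<\sigma$, take the chain with
\[
d_i=u\,2^{v+(i-1)w}\qquad(1\leq i\leq z).
\]
We have $zw\leq pw+p$, so $d_z\leq2^{zw+\sigma}\leq2^{p(w+2)}\leq D$.

Write $k=v+(i-1)w$. Then $d_{i-1}\leq2G\cdot2^{k-w}<2^k$, so the $i$th turn lies in $((u-1)2^k,\,u2^k]$. These ranges are disjoint for distinct pairs $(u,k)$. Moreover, $k$ determines $v$ and $i$ because $v<w$. All turns are therefore disjoint, which gives $\mu=1$ and $\nu z\leq D$. Finally, $z\leq2p$ and
\[
\nu(z-r)=G\sigma\lceil p/w\rceil\geq Gp\geq pD^{1/p}/32 .
\]

\emph{Case 2: $p>\lambda/4$.} Put $y=\log(16p/\lambda)>2$. We first check that
\begin{equation}\label{eq:g}
g_r(D)\leq1+64\lambda/y .
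\end{equation}
If $p\leq\lambda$, this follows from $g_r(D)\leq16\lambda$ and $y\leq4$. If $p>\lambda$, it follows from $\log(2p/\lambda)=y-3\geq y/4$.

By~\eqref{eq:g} and the hypothesis, $\lambda/y>4$. Thus $q=\lfloor\lambda/(4y)\rfloor$ satisfies $q\geq\lambda/(8y)$. Put $\mu=\lceil2p/q\rceil$ and $b=2\mu+1$. Then $2p/q\leq y2^y$, so $b\leq2y2^y+3\leq2^{4y}$ and $b^q\leq D$.

Take a single chain whose positive entries are the numbers $ub^v$, for $1\leq u\leq\mu$ and $0\leq v<q$. The turn that ends at $ub^v$ begins at $b^v$ if $u\geq2$ or $v=0$. Otherwise it begins at $b^v-\mu b^{v-1}=(\mu+1)b^{v-1}$. In both cases it lies in $(\mu b^{v-1},\,\mu b^v]$. These ranges are disjoint for distinct $v$, so every integer lies in at most $\mu$ turns.

The chain has $z=q\mu\leq D$ turns, and $2p\leq z\leq2p+q\leq3p$. By~\eqref{eq:g},
\[
\frac{z-r}{\mu}\geq\frac q2\geq\frac{\lambda}{16y}\geq\frac{g_r(D)-1}{1024}. \qedhere
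\]
\end{proof}

\section{A Generic Algorithm}\label{sec:alg}

The algorithm knows $N$, $C$, $T$ and $\rho$. We may assume that $T\geq2^{16}$. In this section we put $K=\log T$ and $D=K/\log K$, so that $D\geq4$ and $K\leq D^2$.

\begin{theorem}\label{thm:alg}
Assume~\eqref{eq:loads} and a $\rho$-approximate oracle. For every $r\geq0$ there is a deterministic online algorithm with $r$ planned migrations that is $(2,\beta)$-competitive for
\[
\beta=O\big(\rho\cdot g_r(D)\cdot\log(NCBT)\big).
\]
It calls the oracle at most $r+1$ times per request.
\end{theorem}

\subsection{Migration Times and Prices}

\paragraph{Zones}
For a request with lifetime $[s,s+\ell)$, let
\[
\tau_0=s,\qquad \tau_k=2^k(\lceil s/2^k\rceil+1)\quad(k\geq1).
\]
For $k\geq1$ we have $s+2^k\leq\tau_k<s+2^{k+1}$. Thus the \emph{zone} $Z_k=[\tau_k,\tau_{k+1})$ lies in $[s,s+2^{k+2})$. It consists of at most three dyadic intervals of length $2^k$, called \emph{blocks}.

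Let $m$ be the largest index with $\tau_m<s+\ell$. Then $2^m\leq\ell$. The zones $Z_0,\dots,Z_m$ cover the lifetime and have total length at most $4\ell$. For $k\leq m$, the \emph{depth} of $Z_k$ is $m-k$, which is at most $K$.

\paragraph{Pieces}
We use positive integers $q,u,G,w_0$, and put $w_i=w_0(1+uG)^i$. They will satisfy
\begin{equation}\label{eq:param}
qu\leq r+1\qquad\text{and}\qquad w_q>K .
\end{equation}
For $0\leq i<q$, cut the range of depths $[w_i,w_{i+1})$ into $u$ \emph{groups} of the form $[v,v+Gw_i)$. We say that such a group has \emph{base} $v$ and \emph{width} $w_i$. Add the depths $[0,w_0)$ to the first group, without changing its base or width.

The zones whose depths lie in one group form an interval of time, called a \emph{piece}. Empty pieces are ignored. By~\eqref{eq:param}, at most $r+1$ pieces partition $Z_0\cup\dots\cup Z_m$.

\paragraph{Prices}
The algorithm keeps a price function $x_e(t)$ for each resource, initially $0$. Its listing is Algorithm~\ref{alg}, where
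\[
\kappa=48\big(2^{w_0}+q(G+1)\big),\qquad \Gamma=2\rho\kappa,\qquad \varepsilon=\frac1{4NC}.
\]

\begin{algorithm}[ht]
When request $j$ arrives:
\begin{enumerate}
\item For each piece $\Pi$ of $j$, call the oracle with the costs $\int_\Pi x_e$. Let $f^\Pi$ be its answer, and put $\gamma_j=\sum_\Pi\sum_e f^\Pi_e\int_\Pi x_e$.
\item If $\gamma_j\geq b_j\ell_j$, then \textbf{reject} $j$.
\item Otherwise \textbf{accept} $j$. For each piece $\Pi$, reserve $f^\Pi$ during $\Pi\cap T_j$, and set
\[
x_e(t)\gets(x_e(t)+\varepsilon)\cdot2^{f^\Pi_e/(\Gamma c_e)}-\varepsilon\qquad\text{for all } e \text{ and } t\in\Pi .
\]
\end{enumerate}
\caption{Admission and embedding with planned migrations.}\label{alg}
\end{algorithm}

\subsection{Comparison with the Migrating Optimum}

We will bound the price of a piece by the price of an embedding that the optimum uses at a different time. The first two lemmas control the cost of this shift in time.

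\begin{lemma}\label{lem:const}
When request $j$ arrives, each $x_e$ is constant on every block of $j$.
\end{lemma}

\begin{proof}
Each $\tau_k$ is nondecreasing in $s$. Hence a point in zone $k$ of $j$ lies in a zone of index at least $k$ of every earlier request. Intersecting dyadic intervals are nested, so each block of $j$ lies inside a block of the earlier request. The earlier update treated all points of that block alike.
\end{proof}

For an interval $J$ of positive length and $\Lambda\geq1$, let $\Lambda J$ be the interval with the same center and length $\Lambda|J|$. For a function $x\geq0$, define
\[
M_\Lambda x(t)=\sup\big\{\textstyle\inf_J x:\ t\in\Lambda J\big\}.
\]

\begin{lemma}\label{lem:max}
If $x\geq0$ is a step function with bounded support, then $\int M_\Lambda x\leq\Lambda\int x$.
\end{lemma}

\begin{proof}
For $\theta>0$, the set $\{x>\theta\}$ is a finite union of maximal intervals $I$. If $M_\Lambda x(t)>\theta$, then $t\in\Lambda J$ for an interval $J$ inside some $I$, and so $t\in\Lambda I$. Therefore $|\{M_\Lambda x>\theta\}|\leq\Lambda\,|\{x>\theta\}|$. Integrate over $\theta$.
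\end{proof}

Let $\bar x_e$ be the prices after the last request, and let $\Phi=\sum_ec_e\int\bar x_e$.

\begin{lemma}\label{lem:key}
Every migrating solution satisfies $\sum_jy_j\gamma_j\leq\rho\kappa\Phi$.
\end{lemma}

\begin{proof}
For an integer $\delta$, put $\Lambda_\delta=8\max\{1,2^\delta\}$ and
\[
\omega(\delta)=\mathbf 1[-w_0<\delta<0]+\sum_{i=0}^{q-1}\frac{\mathbf 1[0\leq\delta<(G+1)w_i]}{w_i}.
\]
Define functions, independent of $j$, by
\[
\psi_e(t)=6\sum_\delta\omega(\delta)\,2^{-\delta}\,M_{\Lambda_\delta}\bar x_e(t).
\]
By Lemma~\ref{lem:max},
\begin{equation}\label{eq:psi}
\int\psi_e\leq48\sum_\delta\omega(\delta)\max\{2^{-\delta},1\}\int\bar x_e\leq\kappa\int\bar x_e .
\end{equation}
We claim that every request satisfies
\begin{equation}\label{eq:claim}
\gamma_j\leq\rho\int_{T_j}\sum_e\psi_e(t)\,F_j(t)_e\,dt .
\end{equation}
Multiplying~\eqref{eq:claim} by $y_j$, summing over $j$, and using~\eqref{eq:opt} and~\eqref{eq:psi} proves the lemma.

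To prove the claim, fix $j$, write $s=s_j$, and let $x$ denote the prices at its arrival. For every integer $k'\leq m$, including negative ones, define the \emph{window}
\[
W_{k'}=[s+2^{k'-1},\,s+2^{k'}).
\]
The windows are disjoint, and they lie in $T_j$ because $2^m\leq\ell_j$.

Let $t\in W_{k'}$, let $J$ be a block of $Z_k$, and put $\delta=k'-k$. Both $t$ and $J$ lie in $[s,\,s+\max\{2^{k+2},2^{k'}\})$, so $t\in\Lambda_\delta J$. By Lemma~\ref{lem:const}, $x_e$ is constant on $J$. Prices never decrease, so this constant is at most $\inf_J\bar x_e$. Hence
\begin{equation}\label{eq:zone}
\int_{Z_k}x_e\leq3\cdot2^k\,M_{\Lambda_\delta}\bar x_e(t).
\end{equation}

Now take a piece $\Pi$ whose group has base $v$ and width $w_i$. For every $t\in T_j$, the vector $F_j(t)$ is a convex combination of valid embeddings. The oracle therefore guarantees
\[
\sum_ef^\Pi_e\int_\Pi x_e\leq\rho\sum_eF_j(t)_e\int_\Pi x_e .
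\]
We average this inequality over a random $t$. Choose $m-k'$ uniformly among the $w_i$ integers in $[v-w_i,v)$, which are nonnegative, and choose $t$ uniformly in $W_{k'}$. The density of $t$ on each of these windows is $2^{1-k'}/w_i$.

For a zone $Z_k\subseteq\Pi$, the difference $\delta=(m-k)-(m-k')$ lies in $[1,(G+1)w_i)$ if the depth of $Z_k$ is at least $v$. Otherwise $\Pi$ belongs to the first group and $|\delta|<w_0$. In both cases $1/w_i\leq\omega(\delta)$. By~\eqref{eq:zone}, the pair $(k,k')$ contributes at most
\[
\rho\int_{W_{k'}}\sum_e6\,\omega(\delta)\,2^{-\delta}\,M_{\Lambda_\delta}\bar x_e(t)\,F_j(t)_e\,dt
\]
to the average. Each zone belongs to one piece, so each pair $(k',\delta)$ occurs at most once over all pieces. Summing gives~\eqref{eq:claim}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

\paragraph{Benefit}
We use $2^a-1\leq a$ for $a\in[0,1]$. Accepting request $j$ increases $\sum_ec_e\int x_e$ by at most
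\[
\frac1\Gamma\sum_\Pi\sum_ef^\Pi_e\int_\Pi(x_e+\varepsilon)
\leq\frac{\gamma_j+4\ell_j\varepsilon NC}{\Gamma}
\leq\frac{2b_j\ell_j}{\Gamma}.
\]
Thus $\Phi\leq2\ALG/\Gamma$. A rejected request has $b_j\ell_j\leq\gamma_j$. By Lemma~\ref{lem:key}, the optimum earns at most $\rho\kappa\Phi\leq\ALG$ from rejected requests. It earns at most $\ALG$ from accepted ones. Hence $\OPT\leq2\ALG$.

\paragraph{Congestion}
Fix $e$ and $t$. Let $X$ be the sum of $f_e^\Pi$ over all pieces $\Pi\ni t$ of accepted requests. It bounds the load from above, and at all times
\[
x_e(t)=\varepsilon\big(2^{X/(\Gamma c_e)}-1\big).
\]
Consider the last request $j$ that increases $X$. By~\eqref{eq:loads} it has $f_e^\Pi\geq1$, and prices are constant on unit slots. So before its update, $x_e(t)\leq\gamma_j<BT$. It adds at most $c_e$ to $X$. Therefore
\[
X/c_e\leq1+\Gamma\log(1+4NCBT).
\]

\paragraph{Parameters}
It remains to satisfy~\eqref{eq:param} with $\kappa=O(g_r(D))$. Let $p=r+1$ and $\lambda=\log D\geq2$.

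If $p\leq\lambda$, take
\[
q=p,\qquad u=1,\qquad G=\lceil2D^{1/p}\rceil,\qquad w_0=\lceil\lambda/p\rceil .
\]
Then $w_q>(\lambda/p)2^pD\geq2\lambda D\geq D\log K=K$. Since $2^{w_0}\leq2D^{1/p}$, we get $\kappa=O(pD^{1/p})$.

If $p>\lambda$, take
\[
q=\min\Big\{\lfloor\lambda\rfloor,\Big\lceil\frac{2\lambda}{\log(2p/\lambda)}\Big\rceil\Big\},\qquad u=\lfloor p/\lambda\rfloor,\qquad G=16,\qquad w_0=1 .
\]
Then $qu\leq p$ and $1+uG>\max\{16,\,2p/\lambda\}$. Since $\lfloor\lambda\rfloor\geq\lambda/2$, either value of $q$ gives $w_q>2^{2\lambda}=D^2\geq K$. Finally, $\kappa=O(q)=O(g_r(D))$. \qed

\section{Application to VNet Service Models}\label{sec:app}

We first turn choice instances into VNet requests. The substrate has a root $o$, and for each abstract resource $e$ a node $v_e$ linked to $o$. We add terminals for every request that can occur under some outcome of the secret words. The substrate thus reveals nothing about these words.

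\paragraph{Aggregate Ingress Model with Router Loads}
Give $v_e$ the node capacity $c_e$. For each choice of each request, add a terminal adjacent exactly to the nodes $v_e$ of that choice. The VNet consists of these terminals and $o$, with ingress and packet rate $1$. All other capacities equal the number of possible requests, so they impose no constraint.

An abstract embedding gives a tree with the same loads: join each terminal to $o$ through the resource picked for it. Conversely, every tree that spans the terminals contains a neighbor of each of them. It therefore loads at least one resource of each choice.

\paragraph{Hose Model}
Fix an integer $M>2\beta$ and give the link $\{v_e,o\}$ the capacity $2Mc_e$. For each choice of each request, add $M$ terminals with ingress and egress bounds $1$. Join each of them to the nodes $v_e$ of that choice by links of capacity $2$. A request with $z$ choices consists of these $zM$ terminals and $o$, whose bounds are $zM$. In a tree rooted at $o$, a link with $i$ terminals below it has load $2i$.

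An abstract embedding gives a valid tree that puts load $2M$ on $\{v_e,o\}$ for every picked resource $e$. Conversely, consider a tree used by the online algorithm, and one choice. Some node $v_e$ of this choice is the parent of at least $M/2$ of its terminals. The link from $v_e$ to its own parent has load at least $M>2\beta$, so its capacity cannot be $2$. It is therefore the link $\{v_e,o\}$, and its load is at least half of $2M$.

\medskip
In either model, map each online tree by a fixed rule to an abstract embedding that picks such a resource from every choice. This adds no migrations. An $(\alpha,\beta)$-competitive VNet algorithm thus gives an $(\alpha,2\beta)$-competitive algorithm for the choice instance, with the same $r$.

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:feasible}}

Theorem~\ref{thm:main}(ii) is Theorem~\ref{thm:alg} with $\rho=1$, $C=B=T=n$ and $N\leq n^2$.

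For the lower bounds, let $M=\lceil\log^3n\rceil$. Both claimed bounds are $O(\log^2n)$ and $\alpha\geq1$, so we may assume that $\beta<M/2$. Put
\[
D=\Big\lfloor\frac{\log n}{16\log\log n}\Big\rfloor .
\]

For Theorem~\ref{thm:main}(i), take $H=\lfloor(\log n)/4\rfloor$ and $Q=2$. If $g_r(D)\leq257$, use Remark~\ref{rem:base}. Otherwise use Corollary~\ref{cor:lower}(a), with the $(D,1,1)$-system if $r=0$ and the system of Lemma~\ref{lem:chains} if $r\geq1$. In all cases
\[
\alpha\beta=\Omega(H\,g_r(D))=\Omega(\beta^*).
\]
Lemmas~\ref{lem:offline} and~\ref{lem:chains} give the stated numbers of offline moves.

For Theorem~\ref{thm:feasible}, take $H=D$ and use Corollary~\ref{cor:lower}(b).

It remains to check that these inputs are $n$-bounded. In both cases $R\leq4HD+1\leq\log^2n$, so $S\leq n^{1/4}$ and $Q^H\leq n^{1/4}$. The number of nodes, the capacities, the durations and the benefit rates are all at most $SQ^H(\log n)^{O(1)}$. This is less than $n$ for large $n$. \qed

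\begin{rem}
In~\cite{EMSS}, start times are strictly increasing. Our lower bounds hold under this convention too. Let $W$ be the number of requests per start time. Stretch time and total benefits by the factor $W$, and spread the requests of time $s$ over the $W$ slots that replace $[s,s+1)$. We never used this first period to bound the price of a reservation from below, and a later start only helps the offline solution. The input remains $n$-bounded.
\end{rem}

\begin{rem}
For $r=0$ every request has one choice. Directing the links toward $o$ and placing $c_e$ on the arc $(v_e,o)$ gives both lower bounds for directed circuit switching with unit demands.

Alternatively, replace each resource $e$ by $c_e$ identical machines. Corollary~\ref{cor:lower}(b) then concerns unit tasks with restricted assignment and known durations at most $n$, on at most $n$ machines. At every moment the active tasks can be assigned with load $1$, yet every online algorithm without reassignments can be forced to load $\Omega((\log n/\log\log n)^2)$. So the $O(\log(nT))$ bound of~\cite{AKPPW} also fails against a migrating optimum.
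\end{rem}

\section{Discussion}\label{sec:disc}

Against an optimum that never migrates, the size of the substrate and the durations contribute additively to the augmentation of GVOP. Against a migrating optimum, and for $n$-bounded inputs, the two logarithms multiply, up to a factor $\log\log n$. Theorem~\ref{thm:main} determines how much of this loss each budget of planned migrations recovers.

Three questions remain open. First, Lemma~\ref{lem:online} uses the fact that a reservation is fixed before the next stage is seen. It does not cover algorithms that migrate in response to later requests. Second, the reductions use router loads, hose trees or directed links. We do not know whether a logarithmic bound survives for undirected circuit switching or multipath routing when only links have capacities. Third, on inputs that the optimum serves completely, Theorem~\ref{thm:feasible} and Theorem~\ref{thm:main}(ii) differ by a factor $\log\log n$.

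\end{document}
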